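# Training conditional validity of conditional inductive conformal predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional inductive conformal predictor calibrates each category of a taxonomy separately, often on very few examples. This paper asks how much of the training conditional validity of the unconditional predictor survives. All of it does: for every taxonomy, the probability of error given the training set is stochastically dominated by the usual beta distribution, and in the absence of ties refining the taxonomy makes it stochastically smaller. A different rounding rule gives the beta distribution exactly. We also show that PAC guarantees imposed in each category at confidence $1-\delta$ always pass to mixtures of the categories with the same $\delta$ if and only if $\delta\le0.2846\ldots$, and we bound the whole calibration curve independently of the taxonomy.

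## 1 Introduction

Vovk (2012) strengthens the validity of inductive conformal predictors (ICPs) in two directions. His Section 3 conditions on the training set. It shows that an ICP with $n$ calibration examples and significance level $\epsilon$ has error probability at most $E$, with confidence $1-\delta$, whenever

$$\delta\ge\operatorname{bin}_{n,E}\bigl(\lfloor\epsilon(n+1)\rfloor-1\bigr),\tag{1}$$

where $\operatorname{bin}_{n,E}$ is the binomial distribution function. His Section 4 conditions on the category of the test example, such as its label. For this it uses conditional (or Mondrian) ICPs, which compare the test example only with the calibration examples in its category.

What happens to the first guarantee when we adopt the second method? One expects it to deteriorate. A conditional ICP estimates as many thresholds as there are categories, and its coverage in small categories is erratic (Ding et al., 2023). Validity on average does not by itself imply training conditional validity (Bian and Barber, 2023). For $d$ categories, the closest bounds that we know concern quantile regression on the indicators of the categories. They allow deviations from $\epsilon$ of order $\sqrt{(d\log n)/n}$ (Duchi, 2025) or $\sqrt{d/n}$ (Bairaktari et al., 2025). These bounds control all categories simultaneously, and for that purpose the dependence on $d$ is unavoidable (Areces et al., 2024).

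After the definitions in Section 2, we prove in Section 3 that there is no deterioration. Condition (1) suffices for every conditional ICP, with $n$ still the size of the whole calibration set, even if there are infinitely many categories. The trivial taxonomy is the worst one. Behind this is an exact identity for random splits of a finite data set, which extends the beta-binomial law for the errors of an ICP (Gazin et al., 2024; Marques F., 2025) to all taxonomies.

Section 4 concerns one of the arrows in Vovk's cube of notions of validity, from training and label conditional validity to training conditional validity. For PAC-type guarantees this arrow is not automatic, and in general it multiplies $\delta$ by the number of labels. We determine the values of $\delta$ for which conditional ICPs lose nothing.

Section 5 treats all significance levels together. Here stochastic domination fails but domination in the convex order holds, and it gives an inequality of the Dvoretzky–Kiefer–Wolfowitz type with the optimal exponent. For the trivial taxonomy, bounds uniform in the significance level appear in Bates et al. (2023) and Gazin et al. (2024). Section 6 concludes, and Appendix A relates the main result to Tukey's (1947) statistically equivalent blocks.

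## 2 Conditional inductive conformal predictors

Examples $z=(x,y)$ belong to a measurable space $\mathbf Z$. We fix the proper training set throughout; our bounds hold for each such set and hence also when it is random. The conformity measure and the taxonomy then become measurable functions $\alpha:\mathbf Z\to\mathbb R$ and $\kappa:\mathbf Z\to\mathbf K$. We call $\alpha(z)$ the *score* of $z$ and $\kappa(z)$ its *category*, and assume that the relation $\kappa(z)=\kappa(z')$ is measurable.

Unless stated otherwise, the calibration examples $Z_1,\dots,Z_n$ and the test examples are drawn independently from a distribution $P$. Let $n_c$ be the number of calibration examples in category $c$. The *rank* of an example $z$ is

$$\rho(z):=1+\bigl|\{i\le n\mid\kappa(Z_i)=\kappa(z),\ \alpha(Z_i)\le\alpha(z)\}\bigr|.$$

Given *quotas* $r_c\in\{0,\dots,n_c+1\}$, consider the set predictor that outputs $\{y\mid\rho(x,y)>r_{\kappa(x,y)}\}$ for an object $x$. It errs on $z$ when $\rho(z)\le r_{\kappa(z)}$. The *conditional ICP* at significance level $\epsilon\in(0,1)$ has p-values $\rho(z)/(n_{\kappa(z)}+1)$ and so corresponds to

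$$r_c=\lfloor\epsilon(n_c+1)\rfloor.\tag{2}$$

It is an ICP when $\kappa$ is constant and a *label conditional ICP* when $\kappa(x,y)=y$.

We study the training conditional probability of error,

$$\operatorname{err}:=P\{z\mid\rho(z)\le r_{\kappa(z)}\},$$

which is a function of the calibration set. A predictor is *$(E,\delta)$-valid* if $\mathbb P(\operatorname{err}>E)\le\delta$ for all $P$. Two examples are *tied* if they have the same category and the same score. We say that *$P$ has no ties* if two independent examples are tied with probability zero.

We write $V\le_{\rm st}W$ if $\mathbb P(V>u)\le\mathbb P(W>u)$ for all $u$. This relation is preserved by mixing, by independent sums, and by limits in distribution.

Two families of random variables serve as benchmarks. Let $B_{n,k}$ be the $k$th smallest of $n$ independent uniform variables on $[0,1]$, with $B_{n,0}:=0$ and $B_{n,n+1}:=1$. For $1\le k\le n$ it has the beta distribution with parameters $k$ and $n+1-k$, and in all cases

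$$\mathbb P(B_{n,k}>E)=\operatorname{bin}_{n,E}(k-1),\qquad E\in(0,1).\tag{3}$$

Let $T_{n,t,k}:=g_1+\dots+g_k$, where $(g_1,\dots,g_{n+1})$ is uniform on the vectors of nonnegative integers with sum $t$. This beta-binomial variable is distributed as the number of $t$ further uniform variables that fall below $B_{n,k}$. Hence $T_{n,t,k}/t\to B_{n,k}$ in distribution as $t\to\infty$.

## 3 Training conditional validity for an arbitrary taxonomy

A taxonomy $\kappa'$ *refines* $\kappa$ if $\kappa'(z)=\kappa'(z')$ implies $\kappa(z)=\kappa(z')$.

**Proposition 1.** *Let $\epsilon\in(0,1)$.*

*(a) For every conditional ICP and every $P$,*
$$\operatorname{err}\le_{\rm st}B_{n,\lfloor\epsilon(n+1)\rfloor}.$$
*Thus every conditional ICP is $(E,\delta)$-valid under (1), and in particular when $E\ge\epsilon+\sqrt{\ln(1/\delta)/(2n)}$.*

*(b) Let $\operatorname{err}$ and $\operatorname{err}'$ correspond to the conditional ICPs based on $(\alpha,\kappa)$ and $(\alpha',\kappa')$. If $\kappa'$ refines $\kappa$ and $P$ has no ties for $(\alpha,\kappa)$, then $\operatorname{err}'\le_{\rm st}\operatorname{err}$.*

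Take $n=999$ and $\epsilon=5\%$, as in Vovk's experiments, and suppose there are fifty categories of about twenty calibration examples each. At confidence $95\%$, the error probability within such a category can only be bounded by about $14\%$. The overall error probability is nevertheless at most about $6.2\%$, the same figure as for the ICP.

One might attribute this to the conservative rounding in (2), which is repeated in every category. But the conservatism can be removed without spoiling the bound. Fix a measurable linear order on the categories and a number $\theta\in[0,1)$. Let $s_c$ be the number of calibration examples in the categories preceding $c$. The *conditional ICP with carry* has quotas

$$r_c:=\lfloor\theta+\epsilon(s_c+n_c+1)\rfloor-\lfloor\theta+\epsilon s_c\rfloor.\tag{4}$$

Each of these is $\epsilon(n_c+1)$ rounded down or up. The rounding is borrowed from systematic sampling (Madow, 1949), with the difference that the index ranges $s_c+1,\dots,s_c+n_c+1$ of successive categories overlap in one place.

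**Proposition 2.** *Suppose $P$ has no ties. For every taxonomy and every $\theta$, the conditional ICP with carry has $\operatorname{err}$ distributed exactly as $B_{n,\lfloor\theta+\epsilon(n+1)\rfloor}$. If $\theta$ is uniform on $[0,1)$ and independent of the data, the probability of error given the category of the test example is exactly $\epsilon$.*

When $\epsilon(n+1)$ is an integer, this predictor is therefore exactly valid in every category, and its training conditional error has the same distribution as that of the ICP.

Both propositions follow from a statement in which the only randomness is in the split of the data.

**Proposition 3.** *Fix a list of $n+t$ examples, where $n,t\ge0$. Choose $n$ of them uniformly at random as the calibration set, and use the rest as the test set.*

*(a) If no two examples in the list are tied, the number of test errors of the conditional ICP with carry is distributed as $T_{n,t,\lfloor\theta+\epsilon(n+1)\rfloor}$.*

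*(b) With or without ties, the number of test errors of the conditional ICP is $\le_{\rm st}T_{n,t,\lfloor\epsilon(n+1)\rfloor}$.*

*Proof.* (a) Sort the list by category, and within each category by increasing score. The calibration examples cut the test examples into $n+1$ consecutive, possibly empty, *global runs*, of lengths $g_1,\dots,g_{n+1}$. Splits correspond bijectively to vectors of $n+1$ nonnegative integers with sum $t$. So the vector $(g_j)$ is uniformly distributed, and in particular exchangeable.

In the same way, the $n_c$ calibration examples of category $c$ cut the test examples of that category into *local runs*, of lengths $g_{c,1},\dots,g_{c,n_c+1}$. Given all the counts $n_c$, the splits of different categories are independent and uniform. So, given the counts, the vectors $(g_{c,i})_i$ are independent and each is exchangeable. The test examples in the $i$th local run have rank $i$, and the number of errors is

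$$\sum_c\sum_{i=1}^{r_c}g_{c,i}.\tag{5}$$

A test example in the $i$th local run of $c$ is preceded in the sorted list by $s_c+i-1$ calibration examples, so it lies in global run $s_c+i$. Setting

$$w_j:=\lfloor\theta+\epsilon j\rfloor-\lfloor\theta+\epsilon(j-1)\rfloor\in\{0,1\},\tag{6}$$

we therefore have, for every split,

$$\sum_{j=1}^{n+1}w_jg_j=\sum_c\sum_{i=1}^{n_c+1}w_{s_c+i}\,g_{c,i}.\tag{7}$$

On the left, the coefficients are not random, and $\lfloor\theta+\epsilon(n+1)\rfloor$ of them equal 1. By exchangeability, the left-hand side is distributed as $T_{n,t,\lfloor\theta+\epsilon(n+1)\rfloor}$.

On the right, the coefficients are determined by the counts. By telescoping, the number of ones among those of category $c$ is the quota (4). By conditional exchangeability and independence, the right-hand side has the same distribution as (5) given the counts, and hence unconditionally.

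(b) Order the categories that occur in the list arbitrarily, and break all ties in a fixed way before the split is chosen. Breaking ties can only lower the ranks $\rho(z)$. Replacing (2) by (4) with $\theta=0$ can only raise the quotas, because $\lfloor u+v\rfloor-\lfloor u\rfloor\ge\lfloor v\rfloor$. Neither change removes an error, and (a) applies to the result. ∎

Proposition 3 also holds when the first $n$ terms of an exchangeable sequence of length $n+t$ form the calibration set. Indeed, an independent uniformly random permutation does not change the distribution of the sequence, and we can condition on the unpermuted sequence.

*Proof of Proposition 1.* Draw $t$ test examples from $P$. By the law of large numbers, applied given the calibration set, the number of errors divided by $t$ tends to $\operatorname{err}$ almost surely. So the domination in (a) follows from Proposition 3(b). The claim about (1) follows from (3). The last claim follows from Hoeffding's inequality, since $\lfloor\epsilon(n+1)\rfloor-1\le\epsilon n$.

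For (b), consider a random split of a fixed list with no ties for $(\alpha,\kappa)$. Condition on the numbers $n_c$ and $t_c$ of calibration and test examples in each $\kappa$-category $c$. These categories are then split independently and uniformly. Since $\kappa'$ refines $\kappa$, the errors of either predictor in $c$ depend only on the split of $c$.

The number of errors of the first predictor in $c$ is distributed as $T_{n_c,t_c,\lfloor\epsilon(n_c+1)\rfloor}$. By Proposition 3(b), applied to the examples in $c$, this dominates the number of errors of the second. Sum over $c$, average over the counts and the list, divide by $t$, and let $t\to\infty$. ∎

*Proof of Proposition 2.* The first claim follows from Proposition 3(a) by the same passage to the limit. For the second, condition on $\theta$ and on the categories of the calibration and test examples. If the test example has category $c$, its rank is uniform on $\{1,\dots,n_c+1\}$, and so it is an error with probability $r_c/(n_c+1)$. The mean of (4) over $\theta$ is $\epsilon(n_c+1)$, because $\int_0^1\lfloor\theta+u\rfloor\,d\theta=u$. ∎

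**Remark.** Proposition 1(a) can be an equality for a nontrivial taxonomy. Suppose there are two categories, numbered 0 and 1, and no ties, and let $\epsilon=1/b$, where $b$ divides $n+2$. Then $n_0+(n_1+1)\equiv-1\pmod b$, which gives
$$\lfloor\epsilon n_0\rfloor+\lfloor\epsilon(n_1+1)\rfloor=\lfloor\epsilon(n+1)\rfloor.$$
So (2) coincides with (4) for $\theta=0$. For instance, when $n=998$ and $\epsilon=5\%$, the binary label conditional ICP and the ICP have identically distributed $\operatorname{err}$, whatever the class proportions.

**Remark.** Let $S$ be a union of categories with $P(S)>0$. Given that $S$ contains $n_S$ calibration examples, Proposition 1 applies to $P(\cdot\mid S)$ with $n_S$ in place of $n$. In spam detection, for example, we may subdivide legitimate email by sender, language and length. The probability of an error on legitimate email still satisfies the training conditional bound of the plain label conditional ICP.

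## 4 From validity in each category to overall validity

In this section there are at most countably many categories. For a category $c$ of positive probability, let $\operatorname{err}_c$ be the probability of error given the training set and given that the test example is in $c$.

Suppose $\mathbb P(\operatorname{err}_c>E)\le\delta$ for each of $d$ labels $c$. For a general predictor this implies only $(E,d\delta)$-validity. To see this when $d\delta\le1$, let a randomized predictor select at most one label during training, each with probability $\delta$. It always omits the selected label from its prediction sets, and omits any other label with probability $E$. Its overall error probability exceeds $E$ with probability $d\delta$.

Conditional ICPs behave much better. Choose a target $E_c\in(0,1)$ for each category and a common $\delta\in(0,1)$. The *tuned conditional ICP* applies (1) within each category:

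$$r_c:=\max\bigl\{r\in\{0,\dots,n_c\}\mid\operatorname{bin}_{n_c,E_c}(r-1)\le\delta\bigr\}.\tag{8}$$

Let $x^*=1.2564\ldots$ be the positive root of $e^x=1+2x$, and set $\delta^*:=e^{-x^*}=0.2846\ldots$.

**Proposition 4.** *Consider the tuned conditional ICP.*

*(a) Let $\delta\le\delta^*$. For every $P$ and every probability vector $(q_c)$ on the categories of positive probability,*
$$\mathbb P\Bigl(\sum_cq_c\operatorname{err}_c>\sum_cq_cE_c\Bigr)\le\delta.$$
*In particular, the predictor is $(E,\delta)$-valid if all $E_c$ equal $E$.*

*(b) For every $\delta\in(\delta^*,1)$, there is a tuned label conditional ICP with two labels and a common target $E$ that is not $(E,\delta)$-valid.*

*(c) For every $\delta\in(1/e,1)$, there are tuned label conditional ICPs with a common target $E$, and distributions $P$, for which $\mathbb P(\operatorname{err}>E)$ is arbitrarily close to 1.*

The sum $\sum_cq_c\operatorname{err}_c$ is the error probability under the test distribution $\sum_cq_cP(\cdot\mid\kappa=c)$. So (a) gives a PAC guarantee under any fixed label shift, which need not be known or estimated. Dividing $\delta$ among the labels, as in Han et al. (2026), protects all labels simultaneously. For a single test distribution, (a) shows that the division is unnecessary.

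*Proof of Proposition 4.* (a) Condition on the counts $n_c$. The variables $\operatorname{err}_c$ are then independent, and $\operatorname{err}_c\le_{\rm st}B_{n_c,r_c}$ by the one-category case of Proposition 1(a). Categories with $r_c=0$ or $q_c=0$ contribute nonpositive terms to $\sum_cq_c(\operatorname{err}_c-E_c)$ and can be dropped.

At most $n$ categories remain, and each has $1\le r_c\le n_c$. For these, the variable $q_c(B_{n_c,r_c}-E_c)$ has a log-concave density. By (3) and (8), it is positive with probability at most $\delta$. Lemma 1 below completes the argument.

(b), (c) Put $x:=\ln(1/\delta)$ and fix $x'>x$. Take $d$ equiprobable labels, with scores uniform on $[0,1]$ given the label. Set $E:=dx'/n$ and let $n\to\infty$. Since $n_c/n\to1/d$ in probability,
$$\operatorname{bin}_{n_c,E}(0)=(1-E)^{n_c}\to e^{-x'}<\delta.$$
So all quotas are at least 1 with probability tending to one. On that event, $\operatorname{err}_c$ is at least the smallest calibration score in $c$. These $d$ minima, divided by $E$, converge jointly in distribution to $\xi_1/x',\dots,\xi_d/x'$, where the $\xi_c$ are independent standard exponential variables. Therefore

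$$\liminf_{n\to\infty}\mathbb P(\operatorname{err}>E)\ge\mathbb P(\xi_1+\dots+\xi_d>dx').$$

For $d=2$ the right-hand side is $(1+2x')e^{-2x'}$. If $\delta>\delta^*$, then $1+2x>e^x$, and so this exceeds $e^{-x}=\delta$ for $x'$ close to $x$. If $\delta>1/e$, we can take $x'<1$, and the right-hand side tends to 1 as $d\to\infty$. ∎

It remains to supply the inequality used in (a).

**Lemma 1.** *Let $0<\delta\le\delta^*$, and let $V_1,\dots,V_d$ be independent with log-concave densities. If $\mathbb P(V_i>0)\le\delta$ for all $i$, then $\mathbb P(V_1+\dots+V_d>0)\le\delta$.*

*Proof.* Convolutions of log-concave densities are log-concave, and so is the survival function of such a density (Prékopa, 1973). By the first fact and induction, it suffices to treat $d=2$. Put $x:=\ln(1/\delta)\ge x^*$.

Let $S_i(u):=\mathbb P(V_i>u)$, and choose $u_i\le0$ with $S_i(u_i)=\delta$. The concave function $\ln S_i$ has a supporting line at $u_i$. Its slope $-h_i$ is negative, because $S_i(u)\to1$ as $u\to-\infty$. Hence
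$$S_i(u)\le\min\{1,\delta e^{-h_i(u-u_i)}\}\le\min\{1,e^{-x-h_iu}\}.$$
This says that $V_i\le_{\rm st}(\xi_i-x)/h_i$, with $\xi_i$ standard exponential. Taking $\xi_1,\xi_2$ independent, and weights $a,b$ proportional to $1/h_1,1/h_2$ with $a+b=1$, we obtain
$$\mathbb P(V_1+V_2>0)\le\mathbb P(a\xi_1+b\xi_2>x).$$
The next lemma bounds this by $e^{-x}=\delta$. ∎

**Lemma 2.** *If $\xi_1,\xi_2$ are independent standard exponential variables, $a,b>0$, $a+b=1$, and $x\ge x^*$, then $\mathbb P(a\xi_1+b\xi_2>x)\le e^{-x}$.*

Such comparisons for sums of gamma variables are studied by Diaconis and Perlman (1990) and Székely and Bakirov (2003). We claim no novelty for this one, but it has a short direct proof.

*Proof.* By symmetry and continuity we may assume $v:=a/b>1$. The probability equals
$$\frac{ae^{-x/a}-be^{-x/b}}{a-b}=e^{-x}\,\frac{ve^{-x/v}-e^{-xv}}{v-1}.$$
So we need $f(v)\le0$, where $f(v):=\ln(1-e^{-xv})-\ln(1-e^{-x/v})-\ln v$. Set
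$$\psi(u):=\frac{e^u-1-u}{u}=\sum_{j\ge1}\frac{u^j}{(j+1)!}.$$
Then $f(1)=0$ and
$$vf'(v)=\frac1{1+\psi(xv)}+\frac1{1+\psi(x/v)}-1=\frac{1-\psi(xv)\psi(x/v)}{(1+\psi(xv))(1+\psi(x/v))}.$$
The Cauchy–Schwarz inequality for the series gives $\psi(xv)\psi(x/v)\ge\psi(x)^2\ge\psi(x^*)^2=1$. Thus $f'\le0$. ∎

## 5 Calibration curves

Proposition 1 concerns one significance level at a time, and it has no joint version even for two levels. Take $n=4$, two equiprobable labels, and no ties. By the first remark of Section 3, the error probabilities of the label conditional ICP and the ICP have the same distribution at level $1/3$, and also at level $1/2$. A coupling in which one pair lay coordinatewise below the other would therefore make the pairs equal. But the two error probabilities of the label conditional ICP coincide whenever $n_0=n_1=2$, while those of the ICP almost surely differ.

A joint comparison does hold in the convex order. We state it for the smoothed p-values (Vovk et al., 2005)

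$$p(z,\tau):=\frac{N_<(z)+\tau\,(N_=(z)+1)}{n_{\kappa(z)}+1}.$$

Here $\tau$ is uniform on $[0,1]$, and $N_<(z)$ and $N_=(z)$ count the calibration examples in the category of $z$ whose scores are less than and equal to $\alpha(z)$, respectively. The *calibration curve* is
$$F(\epsilon):=\mathbb P\bigl(p(Z,\tau)\le\epsilon\mid Z_1,\dots,Z_n\bigr),\qquad\epsilon\in[0,1],$$
for an independent test example $Z$. Smoothing lowers p-values, so $F(\epsilon)$ is an upper bound on $\operatorname{err}$ for the conditional ICP at level $\epsilon$.

Let $\gamma$ be a standard gamma process, and set $G_N(\epsilon):=\gamma(N\epsilon)/\gamma(N)$. This is the distribution function of a Dirichlet process with uniform base measure of mass $N$ (Ferguson, 1973). For random functions from $[0,1]$ to $[0,1]$, write $F\le_{\rm cx}G$ if
$$\mathbb E\,\Phi(F(\epsilon_1),\dots,F(\epsilon_j))\le\mathbb E\,\Phi(G(\epsilon_1),\dots,G(\epsilon_j))$$
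for all $j$, all $\epsilon_1,\dots,\epsilon_j$, and all convex $\Phi:\mathbb R^j\to\mathbb R$.

**Proposition 5.** *For every conformity measure, every taxonomy, and every $P$, we have $F\le_{\rm cx}G_{n+1}$. Moreover, for $n\ge1$ and $u>0$,*

$$\mathbb P\Bigl(\sup_{\epsilon\in[0,1]}|F(\epsilon)-\epsilon|>u+\frac1{n+1}\Bigr)\le2e^{1-2nu^2}.\tag{9}$$

In particular, $F(\epsilon)$ has mean $\epsilon$ and variance at most $\epsilon(1-\epsilon)/(n+2)$, and (9) allows the significance level to be chosen after seeing the calibration set. The coefficient of $nu^2$ cannot be improved. For the trivial taxonomy without ties, $F$ is an interpolated uniform quantile function, and $\sqrt n\,(F(\epsilon)-\epsilon)$ converges to a Brownian bridge.

*Proof of Proposition 5.* We use two standard facts. Both follow from the independence of a normalized gamma process and its total.

(i) If $(D_1,\dots,D_N)$ is uniform on the simplex and $H_1,\dots,H_N$ are copies of $G_1$, all independent, then $\sum_jD_jH_j$ is distributed as $G_N$.

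(ii) The values $G_N(j/N)$, $j=1,\dots,N-1$, are distributed as the order statistics of $N-1$ uniform variables. The conditional expectation of $G_N$ given these values is their linear interpolation. (This use of the Dirichlet process to interpolate order statistics goes back to Stigler, 1977.)

We first remove ties. Give every example an independent uniform tag, and use the tags to order tied examples. Let $\tilde F$ be the calibration curve given the tagged calibration set. The numerator of the p-value is now $N_<(z)+J+\tau$, where $J$, given the untagged examples, is uniform on $\{0,\dots,N_=(z)\}$. Since $J+\tau$ is uniform on $[0,N_=(z)+1]$, we have $F=\mathbb E(\tilde F\mid Z_1,\dots,Z_n)$. Jensen's inequality gives $F\le_{\rm cx}\tilde F$.

Let $c$ range over the at most countably many categories of positive probability $\pi_c$. Put $\pi_*:=1-\sum_c\pi_c$, and let $\mathrm{id}$ be the identity function on $[0,1]$. A test example outside these categories almost surely shares its category with no calibration example, and then its p-value is $\tau$. Applying the probability integral transform to the tagged scores within each category, we get
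$$\tilde F=\pi_*\,\mathrm{id}+\sum_c\pi_cL_c.$$
Given the counts, the $L_c$ are independent. Each $L_c$ is piecewise linear from $(0,0)$ to $(1,1)$, and its values at the knots $j/(n_c+1)$ are the order statistics of $n_c$ uniform variables. By (ii) and Jensen's inequality,
$$\tilde F\le_{\rm cx}W:=\pi_*\,\mathrm{id}+\sum_c\pi_cG^{(c)},$$
where, given the counts, the $G^{(c)}$ are independent and distributed as $G_{n_c+1}$.

Now divide $[0,1]$ into intervals $I_*$ and $I_c$ of lengths $\pi_*$ and $\pi_c$, and draw $n$ independent uniform points. The numbers of points in the $I_c$ have the joint distribution of the $n_c$. The points cut $[0,1]$ into intervals $J_1,\dots,J_{n+1}$. Given the counts, the $n_c+1$ nonzero numbers $|I_c\cap J_j|/\pi_c$ are uniform on the simplex, independently for different $c$. By (i), $W$ is distributed as

$$\sum_{j=1}^{n+1}\Bigl(|I_*\cap J_j|\,\mathrm{id}+\sum_c|I_c\cap J_j|\,H_{c,j}\Bigr),$$

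where the $H_{c,j}$ are copies of $G_1$, independent of each other and of the points.

Given the points, the $n+1$ brackets are independent. The $j$th bracket is $|J_j|$ times a convex combination of copies of $G_1$ and of their mean $\mathrm{id}$. By Jensen's inequality it is $\le_{\rm cx}|J_j|H_j$, where $H_j$ is a fresh copy of $G_1$. Replacing the brackets one at a time gives $W\le_{\rm cx}\sum_j|J_j|H_j$. By (i), the last sum is distributed as $G_{n+1}$. This proves the first claim.

For (9), let $\Delta$ be the Kolmogorov distance between the uniform distribution and the empirical distribution of the points $U_j:=G_{n+1}(j/(n+1))$, $j=1,\dots,n$. Put $U_0:=0$ and $U_{n+1}:=1$. For $\epsilon\in[j/(n+1),(j+1)/(n+1)]$ we have $U_j\le G_{n+1}(\epsilon)\le U_{j+1}$. Both bounds are within $\Delta$ of $j/n$, and $|\epsilon-j/n|\le1/(n+1)$. Hence
$$\sup_\epsilon|G_{n+1}(\epsilon)-\epsilon|\le\Delta+\frac1{n+1}.$$

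Put $X:=\sup_\epsilon|F(\epsilon)-\epsilon|-1/(n+1)$. Applying the first claim on increasing finite sets of rational levels gives $\mathbb E(X-v)^+\le\mathbb E(\Delta-v)^+$ for all real $v$.

Massart's (1990) inequality states that $\mathbb P(\Delta>s)\le2e^{-2ns^2}$ for $s>0$. It implies $\mathbb P(\Delta>s)\le2e^{2nu^2-4nus}$ for all real $s$. We finish with the usual passage from convex comparison to tails (see, e.g., Bentkus, 2004). With $v:=u-1/(4nu)$,
$$\mathbb P(X>u)\le\frac{\mathbb E(\Delta-v)^+}{u-v}\le4nu\int_v^\infty2e^{2nu^2-4nus}\,ds=2e^{1-2nu^2}.\qquad∎$$

## 6 Conclusion

Vovk (2012) advises keeping typical categories reasonably large. That advice remains relevant to the size of prediction sets and to the error probability within a given category. It is not needed for overall training conditional validity, since (1) suffices for all taxonomies. If instead each category is tuned to a PAC guarantee of its own, the guarantee passes unchanged to every mixture of the categories at all customary confidence levels.

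Our proofs require the categories to be disjoint and chosen without looking at the calibration set. We do not know which taxonomies built from the calibration set preserve (1) exactly, or whether the factor $e$ can be removed from (9).

## Appendix A. Conditional ICPs and statistically equivalent blocks

Tukey's (1947) construction starts from $n$ real functions on $\mathbf Z$, each with a continuous distribution under $P$. At step $j$ it finds the minimum of the $j$th function over the sample points not yet removed. The part of the remaining space where the function does not exceed that minimum is removed as block $j$. What is left after $n$ steps is block $n+1$. Tukey's theorem says that the vector of $P$-probabilities of the blocks is uniform on the simplex.

Suppose the categories are $1,\dots,d$ and $P$ has no ties. With $w_j$ as in (6), let the $j$th function be
$$\kappa(z)+\frac{2w_j-1}{\pi}\arctan\alpha(z).$$
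The construction then goes through the categories in order. It cuts the current category from its low-score end when $w_j=1$ and from its high-score end when $w_j=0$.

Category $c$ is covered by blocks $s_c+1,\dots,s_c+n_c+1$. Suppose that $a$ of the first $n_c$ of them have $w_j=1$. Those $a$ blocks remove the scores in $c$ up to the $a$th smallest calibration score. The other $n_c-a$ remove the scores from the $(a+1)$th smallest upwards, and the last block takes the gap in between. Up to a null set, the blocks with $w_j=1$ therefore contain exactly those examples of $c$ whose rank is at most $a+w_{s_c+n_c+1}$. This number is the quota (4).

So the conditional ICP with carry is a classical tolerance region that discards $\lfloor\theta+\epsilon(n+1)\rfloor$ prespecified blocks, although it has up to $d$ different thresholds. The region of the ordinary conditional ICP contains the one with $\theta=0$. In this setting we obtain a second proof of Proposition 1(a) and of the first claim of Proposition 2.

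## References

Areces, F., Cheng, C., Duchi, J., and Kuditipudi, R. (2024). Two fundamental limits for uncertainty quantification in predictive inference. *COLT*.

Bairaktari, K., Wu, J., and Wu, Z. S. (2025). Kandinsky conformal prediction: beyond class- and covariate-conditional coverage. arXiv:2502.17264.

Bates, S., Candès, E., Lei, L., Romano, Y., and Sesia, M. (2023). Testing for outliers with conformal p-values. *Annals of Statistics* 51.

Bentkus, V. (2004). On Hoeffding's inequalities. *Annals of Probability* 32.

Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics* 17.

Diaconis, P. and Perlman, M. D. (1990). Bounds for tail probabilities of weighted sums of independent gamma random variables. *IMS Lecture Notes–Monograph Series* 16, 147–166.

Ding, T., Angelopoulos, A. N., Bates, S., Jordan, M. I., and Tibshirani, R. J. (2023). Class-conditional conformal prediction with many classes. arXiv:2306.09335.

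Duchi, J. C. (2025). A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics* 1.

Gazin, U., Blanchard, G., and Roquain, E. (2024). Transductive conformal inference with adaptive scores. *AISTATS*; arXiv:2310.18108.

Han, W., Qu, L., Zhou, T., Li, Z., and Liang, L. (2026). The label complexity of useful class-conditional prediction sets under distribution shift. arXiv:2607.18088.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20.

Marques F., P. C. (2025). Universal distribution of the empirical coverage in split conformal prediction. *Statistics & Probability Letters* 219.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

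Stigler, S. M. (1977). Fractional order statistics, with applications. *Journal of the American Statistical Association* 72.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields* 126.

Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Annals of Mathematical Statistics* 18.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. arXiv:1209.2673.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
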